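\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{setspace}
\usepackage[round,sort]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\onehalfspacing

\title{A short proof of strong consistency for weighted batch means estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the strong consistency theorem of Liu and Flegal for weighted batch means estimators. The proof uses only the triangle inequality, a chi-square tail bound, and the Borel--Cantelli lemma, and it also yields an almost sure rate. The theorem involves an exponent $\lambda$ from a strong invariance principle and an exponent $c$ that limits the batch size. We prove it under weaker hypotheses when $\lambda c\le 1$, which can always be arranged by lowering $\lambda$. We show that it is false whenever $\lambda c>1$. One further condition, met by the usual lag windows, restores it for all $\lambda$ and $c$.
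\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) estimate should be reported with a measure of its simulation error. Suppose $X=\{X_t,t\ge1\}$ is a Harris ergodic chain that leaves a distribution $F$ invariant, and put $Y_t=g(X_t)$ for an $F$-integrable function $g$ with values in $\mathbb{R}^p$. The average $\bar Y_n=n^{-1}\sum_{t=1}^nY_t$ estimates $\theta=\int g\,dF$, and under moment and mixing conditions
\[
\sqrt n(\bar Y_n-\theta)\xrightarrow{d}N_p(0,\Sigma).
\]
Confidence regions for $\theta$ call for an estimator of $\Sigma$. The sequential stopping rules of \citet{gw92} call for one that is strongly consistent.

The standard route to strong consistency is due to \citet{d91,d94}. One uses a strong invariance principle to compare the estimator with its Brownian counterpart, and then analyzes the latter. In MCMC this has been done for batch means (BM) estimators \citep{jhcn06,vfj19} and for spectral variance estimators \citep{fj10,vfj18}. \citet{lf18} introduced weighted BM estimators, which combine nonoverlapping batches with a general lag window, and their main theorem asserts strong consistency. Later work has built new estimators from these \citep{vf22} or supplied better approximation rates to the existing BM theorem \citep{bv22,pyz24}. We know of no other proof for weighted BM with a general window.

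The argument of \citet{lf18} expands each entry of the estimator and bounds seven error terms, using the law of the iterated logarithm and a theorem on Brownian increments \citep[see][]{cr81}. It then treats the diagonal of the Brownian counterpart by a result of \citet{d94}, and the other entries by a lemma of \citet{vfj19}.

This paper gives a proof that needs none of these steps. After projection on a direction, the square root of a BM estimator is a multiple of the Euclidean norm of its centered batch sums. The triangle inequality therefore disposes of the approximation error and the centering together. What is left is the length of a standard normal vector, and one tail bound controls it for all batch sizes at once. The comparison with Brownian motion, and the use of the chi-square law with the Borel--Cantelli lemma, go back to \citet{d94}. The other ingredients are textbook devices. The saving comes from applying them before squaring.

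The short proof also shows that the original statement needs a qualification. Its hypotheses involve an approximation rate $n^{1/2-\lambda}$, with $\lambda>0$ unspecified, and a constant $c$ such that the batch size $b$ satisfies $\sum_n(b/n)^c<\infty$. We prove the statement for all pairs with $\lambda c\le1$ and give a counterexample for each pair with $\lambda c>1$. Thus the theorem is obtained for exactly those exponents for which it is true.

Section~\ref{sec:cov} defines the estimators. Section~\ref{sec:wbm} states the error bound and the consistency theorem, and checks common lag windows. Section~\ref{sec:example} presents the counterexample, and Section~\ref{sec:disc} closes with a discussion. The proofs are in the appendices, of which \ref{app:prelim}--\ref{app:cons} make up the whole proof of consistency.

\section{Covariance matrix estimation}\label{sec:cov}

For $1\le k\le n$, the first $n$ observations contain $a_k=\lfloor n/k\rfloor$ complete batches of size $k$, with means $\bar Y_l(k)=k^{-1}\sum_{t=1}^kY_{lk+t}$ for $l=0,\dots,a_k-1$. Let $b=b_n$ be a positive integer with $b\le n/2$ for all large $n$. By a lag window we mean an even function $w_n$ on $\mathbb{Z}$ with $w_n(0)=1$ that vanishes for $|k|\ge b$. \citet{lf18} also assume $|w_n|\le1$, which we will not need. With $\Delta_2w_n(k)=w_n(k-1)-2w_n(k)+w_n(k+1)$, their weighted BM estimator is
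\begin{equation}\label{eq:weighted}
\hat\Sigma_w=\sum_{k=1}^b\frac{k^2\Delta_2w_n(k)}{a_k-1}\sum_{l=0}^{a_k-1}(\bar Y_l(k)-\bar Y_n)(\bar Y_l(k)-\bar Y_n)^T .
\end{equation}

If $f(k)=(k+1)w_n(k)-kw_n(k+1)$, then $k\Delta_2w_n(k)=f(k-1)-f(k)$. Since $f(0)=1$ and $f(b)=0$, every lag window satisfies
\begin{equation}\label{eq:one}
\sum_{k=1}^bk\Delta_2w_n(k)=1 .
\end{equation}
The window enters our bounds only through
\[
W_n=\sum_{k=1}^b|\Delta_2w_n(k)|\qquad\text{and}\qquad V_n=\sum_{k=1}^bk|\Delta_2w_n(k)| ,
\]
and \eqref{eq:one} shows that
\begin{equation}\label{eq:VW}
1\le V_n\le bW_n .
\end{equation}

\section{Weighted BM estimators}\label{sec:wbm}

\subsection{Strong consistency}

Write $\|\cdot\|$ for the Euclidean norm. As in \citet{lf18}, the process enters only through a strong invariance principle.

\begin{assumption}\label{ass:sip}
The process $\{Y_t\}$ can be defined on one probability space with a standard $p$-dimensional Brownian motion $B$ so that, with probability 1,
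\[
\Big\|\sum_{t=1}^nY_t-n\theta-LB(n)\Big\|=O(\psi(n)),
\]
where $L$ is a $p\times p$ matrix with $LL^T=\Sigma$ and $\psi$ is positive and nondecreasing.
\end{assumption}

The exponent $\lambda$ in their theorem is defined by the following result, which rests on \citet{kp80}. We use it only to match their hypotheses with ours.

\begin{proposition}\label{prop:sip}
\citep[Corollary 4]{vfj18}
Let $\delta,\epsilon_1>0$. If $E_F\|Y_1\|^{2+\delta}<\infty$ and $X$ is polynomially ergodic of order greater than $(1+\epsilon_1)(1+2/\delta)$, then, whatever the initial distribution, Assumption~\ref{ass:sip} holds with $\psi(n)=n^{1/2-\lambda}$ for some $0<\lambda\le1/2$.
\end{proposition}

Our first result places no further condition on the batch size or the window. It is proved in Appendix~\ref{app:rate}.

\begin{theorem}\label{thm:rate}
Suppose Assumption~\ref{ass:sip} holds, and put
\[
\varepsilon_n=W_n\sqrt b\,\psi(n)+V_n\sqrt{\frac{b\log n}{n}} .
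\]
Then with probability 1, every entry of $\hat\Sigma_w-\Sigma$ is $O(\varepsilon_n+\varepsilon_n^2)$.
\end{theorem}

\citet{lf18} restrict the growth of the batch size as follows.

\begin{assumption}\label{ass:batch}
The sequence $b$ is nondecreasing, and $\sum_n(b/n)^c<\infty$ for a constant $c\ge1$.
\end{assumption}

Their Theorem 1 asserts that $\hat\Sigma_w\to\Sigma$ with probability 1. It assumes the conditions of Proposition~\ref{prop:sip}, Assumption~\ref{ass:batch}, that $b$ and $n/b$ tend to infinity monotonically, that \eqref{eq:one} holds, and that
\begin{align}
b\,n^{1-2\lambda}(\log n)\,W_n^2&\to0,\label{eq:cond2}\\
n^{1-2\lambda}W_n&\to0.\label{eq:cond3}
\end{align}
We have seen that \eqref{eq:one} is automatic. Also \eqref{eq:cond3} follows from \eqref{eq:cond2}, because $W_n\le bW_n^2$ by \eqref{eq:VW}. Appendix~\ref{app:cons} deduces the next result from Theorem~\ref{thm:rate} in a few lines.

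\begin{theorem}\label{thm:cons}
Suppose Assumption~\ref{ass:sip} holds with $\psi(n)=n^{1/2-\lambda}$, as it does under the conditions of Proposition~\ref{prop:sip}. Suppose also that Assumption~\ref{ass:batch} and \eqref{eq:cond2} hold.
\begin{enumerate}
\item[(a)] If $\lambda c\le1$, then $\hat\Sigma_w\to\Sigma$ with probability 1.
\item[(b)] For any $\lambda$ and $c$, the same conclusion holds if $V_n$ is bounded or, more generally, if
\begin{equation}\label{eq:extra}
V_n^2\,\frac{b\log n}{n}\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Proposition~\ref{prop:sip} does not specify $\lambda$, and it remains true when $\lambda$ is lowered. Part (a) is therefore the theorem of \citet{lf18}, for every chain and every $c$, with its exponent chosen to be at most $1/c$. This choice matters, since lowering $\lambda$ strengthens \eqref{eq:cond2}. Section~\ref{sec:example} shows that no larger choice is valid.
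\end{remark}

\begin{remark}\label{rem:mono}
The monotonicity of $n/b$ cannot be taken literally. If $b_{n+1}\ge b_n+1$ and $(n+1)/b_{n+1}\ge n/b_n$, then $b_n\ge n$. Hence no integer sequence has both $b$ and $n/b$ nondecreasing and unbounded. We read the original hypothesis as admitting $b=\lfloor n^\nu\rfloor$, as \citet{lf18} do. Theorems~\ref{thm:rate} and~\ref{thm:cons} do not use the monotonicity of $n/b$ in any form.
\end{remark}

\subsection{Common lag windows}

Note that $W_n$ is the total variation of the sequence $\Delta_1w_n(k)=w_n(k-1)-w_n(k)$, $k=1,\dots,b+1$, whose last term is $0$. The formulas below give $w_n(k)$ for $|k|\le b$.

\textit{Tukey-Hanning}: $w_n(k)=(1+\cos(\pi k/b))/2$. Each $|\Delta_2w_n(k)|$ is at most $1-\cos(\pi/b)$, so $W_n\le\pi^2/(2b)$.

\textit{Parzen}: $w_n(k)=1-|k|^q/b^q$ for a positive integer $q$. For $k\le b$ the first differences are nondecreasing and lie in $[0,q/b]$, so $W_n\le2q/b$. The case $q=1$ is the \textit{Bartlett} window, for which $\hat\Sigma_w$ is the BM estimator.

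\textit{Bartlett flat top}: $w_n(k)=\min\{1,2(1-|k|/b)\}$. The same reasoning gives $W_n\le4/b$, so this window needs no separate treatment.

In each case $V_n\le bW_n=O(1)$, and Theorem~\ref{thm:cons}(b) applies for all $\lambda$ and $c$. These include all the windows to which \citet{lf18} apply their theorem. Moreover, Theorem~\ref{thm:rate} gives strong consistency for them as soon as
\[
\psi(n)^2/b\to0\qquad\text{and}\qquad (b\log n)/n\to0 .
\]
Compared with \citet{lf18} and \citet{vfj19}, the first condition saves a factor $\log n$ and the second replaces Assumption~\ref{ass:batch}.

\section{An independent normal example}\label{sec:example}

Let $Y_t=X_t$ be i.i.d.\ $N(0,1)$, so that $\Sigma=1$. This chain is uniformly ergodic and has all moments. Its partial sums can be taken to be the values of a Brownian motion at the integers, so Assumption~\ref{ass:sip} holds for every $\psi$. We use a trapezoidal window of the kind proposed by \citet{pr95}, with sides that steepen as $n$ grows:
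\begin{equation}\label{eq:trap}
w_n(k)=\min\Big\{1,\frac{b-|k|}{m}\Big\}I(|k|\le b),\qquad m=\big\lceil b^{3/2}n^{-1/2}\big\rceil .
\end{equation}
This window takes values in $[0,1]$. The next result is proved in Appendix~\ref{app:counter}.

\begin{theorem}\label{thm:counter}
Let $0<\lambda\le1/2$ and $\lambda c>1$. Choose $\nu$ with $1-\lambda<\nu<1-1/c$, and let $b$ be any nondecreasing integer sequence with $b/n^\nu\to1$. For i.i.d.\ $N(0,1)$ data and the window \eqref{eq:trap}, Assumption~\ref{ass:batch} and conditions \eqref{eq:one}, \eqref{eq:cond2}, and \eqref{eq:cond3} hold, but
\[
\liminf_{n\to\infty}P\big(|\hat\Sigma_w-1|>1/5\big)\ge1/60 .
\]
\end{theorem}

\begin{remark}
The step of \citet{lf18} that fails is their Lemma 1. It passes to the limit term by term in a sum with weights $k\Delta_2w_n(k)$. These weights add up to 1, but their absolute sum $V_n$ need not be bounded. In the example $V_n=(2b-m)/m$ and $V_n^2b/n\to4$, so \eqref{eq:extra} is sharp apart from its logarithm.
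\end{remark}

\begin{remark}
One might read the hypothesis in Remark~\ref{rem:mono} as asking that the number of batches $\lfloor n/b\rfloor$ be nondecreasing. Theorem~\ref{thm:counter} covers this reading too. Put $q_j=\lfloor j^{\nu/(1-\nu)}\rfloor$, and take $b=\min\{q_{j+1},\lfloor n/j\rfloor\}$ for $jq_j\le n<(j+1)q_{j+1}$. Then $j\le q_j\le b\le q_{j+1}$ and $\lfloor n/b\rfloor=j$. Both sequences are nondecreasing, and $b/n^\nu\to1$.
\end{remark}

\section{Discussion}\label{sec:disc}

The two terms of $\varepsilon_n$ have different sources. The first is the cost of replacing the chain by Brownian motion, and the second is sampling noise that is present even for independent normal data. Condition \eqref{eq:cond2} is designed for the first. It also controls the second when $\lambda c\le1$, but in general it does not. When \eqref{eq:cond2} holds and \eqref{eq:extra} fails, the chain no longer plays any role: Appendix~\ref{app:transfer} shows that the estimator is strongly consistent exactly when it is so for independent normal data.

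The bound $|w_n|\le1$ is never used, so Theorem~\ref{thm:rate} also applies to windows that exceed 1, such as the lugsail Bartlett window of \citet{vf22}. Our results concern strong consistency only. We have not revisited the variance comparison in Theorem 3 of \citet{lf18}.

\appendix

\section{Preliminaries for Theorem~\ref{thm:rate}}\label{app:prelim}

The following Chernoff bound is standard \citep[see e.g.][]{blm13}.

\begin{lemma}\label{lem:chi}
If $Z\sim N_a(0,I_a)$ and $t>0$, then $P\big(\big|\|Z\|-\sqrt a\big|>t\big)\le2e^{-t^2/2}$.
\end{lemma}

\begin{proof}
For $r>0$ we have $E\exp\{(1-r^{-2})\|Z\|^2/2\}=r^a$. By Markov's inequality, $P(\|Z\|\ge r\sqrt a)$ for $r>1$, and $P(\|Z\|\le r\sqrt a)$ for $r<1$, are at most $r^ae^{a(1-r^2)/2}$. Since $r\le e^{r-1}$, this is at most $e^{-a(r-1)^2/2}$. Take $r=1\pm t/\sqrt a$, noting that the lower tail is empty if $t\ge\sqrt a$.
\end{proof}

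\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Each entry of the symmetric matrix $\hat\Sigma_w-\Sigma$ is a fixed linear combination of the values $u^T(\hat\Sigma_w-\Sigma)u$ at the finitely many vectors $u=e_i+e_j$. So it suffices to bound this quadratic form for a fixed $u$. Put $\sigma^2=u^T\Sigma u$, and write $u^TLB=\sigma\beta$ with $\beta$ a standard scalar Brownian motion. Let $S(t)=\sum_{i=1}^tu^T(Y_i-\theta)$ and $\rho_n=\sqrt{(b\log n)/n}$. The constants in $O(\cdot)$ below may depend on the sample path, but not on $n$, $k$, or $l$. Since $\psi$ is positive and nondecreasing, Assumption~\ref{ass:sip} gives, with probability 1,
\[
M_n:=\max_{t=0,\dots,n}|S(t)-\sigma\beta(t)|=O(\psi(n)).
\]

For $1\le k\le n$, let $x_k,z_k\in\mathbb{R}^{a_k}$ have coordinates
\[
x_{k,l}=S(lk+k)-S(lk)-\frac knS(n),\qquad z_{k,l}=\beta(lk+k)-\beta(lk),
\]
for $l=0,\dots,a_k-1$. For $k\le b$ put $s_k=\|x_k\|/\sqrt{a_k-1}$. By \eqref{eq:weighted} and \eqref{eq:one},
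\begin{equation}\label{eq:rep}
u^T(\hat\Sigma_w-\Sigma)u=\sum_{k=1}^b\Delta_2w_n(k)\,(s_k^2-\sigma^2k).
\end{equation}

The vector $z_k/\sqrt k$ is standard normal. By Lemma~\ref{lem:chi} and a union bound, the event
\begin{equation}\label{eq:event}
\big|\|z_k\|-\sqrt{ka_k}\big|\le3\sqrt{k\log n}\qquad\text{for all }k=1,\dots,n
\end{equation}
fails with probability at most $2n^{-7/2}$. By the Borel--Cantelli lemma, with probability 1 it holds for all large $n$. Taking $k=n$ gives $\beta(n)=O(\sqrt{n\log n})$. For $k\le b$ we have $a_k\ge2$, and hence $a_k-1\ge(a_k+1)/3\ge n/(3k)$. As $\sqrt{a_k}-\sqrt{a_k-1}\le1$, \eqref{eq:event} gives
\begin{equation}\label{eq:z}
\frac{\|z_k\|}{\sqrt{a_k-1}}=\sqrt k+O(\rho_n\sqrt k).
\end{equation}

Every coordinate of $x_k-\sigma z_k$ has absolute value at most
\[
3M_n+\sigma k|\beta(n)|/n=O\big(\psi(n)+\rho_n\sqrt k\big),
\]
and there are $a_k\le2(a_k-1)$ coordinates. The triangle inequality and \eqref{eq:z} now yield
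\[
s_k=\sigma\sqrt k+O\big(\psi(n)+\rho_n\sqrt k\big).
\]
Squaring gives $s_k^2-\sigma^2k=O\big(\sqrt b\,\psi(n)+k\rho_n+\psi(n)^2+k\rho_n^2\big)$. Therefore \eqref{eq:rep} is
\[
O\big(W_n\sqrt b\,\psi(n)+V_n\rho_n+W_n\psi(n)^2+V_n\rho_n^2\big).
\]
The first two terms add up to $\varepsilon_n$. By \eqref{eq:VW}, $W_n\le bW_n^2$ and $V_n\le V_n^2$, so the last two add up to at most $\varepsilon_n^2$. \qed

\section{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

Conditions \eqref{eq:cond2} and \eqref{eq:extra} together give $\varepsilon_n\to0$, so by Theorem~\ref{thm:rate} it is enough to verify \eqref{eq:extra}. Assumption~\ref{ass:batch} gives
\[
n\Big(\frac{b_n}{2n}\Big)^c\le\sum_{j=n+1}^{2n}\Big(\frac{b_j}{j}\Big)^c=O(1),
\]
that is, $b=O(n^{1-1/c})$. This proves \eqref{eq:extra} when $V_n$ is bounded. If $\lambda c\le1$, it gives $b^2/n=O(n^{1-2\lambda})$, and then by \eqref{eq:VW} and \eqref{eq:cond2},
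\[
V_n^2\,\frac{b\log n}{n}\le\frac{b^2}{n}\,b(\log n)W_n^2=O\big(b\,n^{1-2\lambda}(\log n)W_n^2\big)\to0 .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

Take $n$ large, and put $a=n/b$ and $h=b-m$. Since $1/2<\nu<1$, we have $a\to\infty$, $m\sim b/\sqrt a$, and $h\sim b$. The only nonzero second differences in \eqref{eq:weighted} are $\Delta_2w_n(b)=1/m$ and $\Delta_2w_n(h)=-1/m$. Hence
\[
b\,n^{1-2\lambda}(\log n)W_n^2\le4b^{-2}n^{2-2\lambda}\log n\to0,
\]
because $\nu>1-\lambda$. This is \eqref{eq:cond2}, and \eqref{eq:one} and \eqref{eq:cond3} follow as before. Assumption~\ref{ass:batch} holds because $(1-\nu)c>1$.

We first reduce the error to a Gaussian quadratic form. Use the notation of Appendix~\ref{app:rate} with $S=\beta$ and $\sigma=1$. For $k\in\{h,b\}$, the variable $Q_k=\|z_k\|^2$ has mean $ka_k$ and variance $2k^2a_k=O(nb)$. Also
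\[
\|x_k\|^2=Q_k-\frac{2k}{n}\beta(n)\beta(ka_k)+\frac{a_kk^2}{n^2}\beta(n)^2=Q_k+O_P(b).
\]
Since $m(a_k-1)\sim\sqrt{nb}$,
\[
\frac{s_k^2-k}{m}=\frac{Q_k-EQ_k+O_P(b)}{m(a_k-1)}=\frac{Q_k-EQ_k}{\sqrt{nb}}+o_P(1).
\]
By \eqref{eq:rep},
\begin{equation}\label{eq:T}
\hat\Sigma_w-1=T_n+o_P(1),\qquad T_n=\frac{(Q_b-Q_h)-E(Q_b-Q_h)}{\sqrt{nb}} .
\end{equation}

Next we bound $ET_n^2$ from below. Write $Q_b-Q_h=\sum_{s,t\le n}A_{st}Y_sY_t$, where $A_{st}$ is the indicator that $s$ and $t$ share a complete batch of size $b$, minus the same indicator for size $h$. The matrix $A$ is symmetric, so $\Var(Q_b-Q_h)=2\sum_{s,t}A_{st}^2$.

Call $l\in\{1,\dots,a_b\}$ good if the fractional part of $lm/b$ lies in $[1/4,3/4]$. Each interval $[j+1/4,j+3/4]$ with integer $0\le j<\lfloor a_bm/b\rfloor$ contains at least $\lfloor b/(2m)\rfloor$ of the points $lm/b$. The number of good $l$ is thus at least $\lfloor a_bm/b\rfloor\lfloor b/(2m)\rfloor\sim a/2$, and so eventually at least $a/3$.

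For good $l$, the point $lh=lb-lm$ cuts a complete batch of size $b$ into two parts, each with at least $b/4$ indices. No batch of size $h$ meets both parts, so $A_{st}=1$ for at least $b^2/8$ ordered pairs $(s,t)$ in that batch. Distinct good $l$ cut distinct batches, because $h>b/2$. Hence
\[
ET_n^2\ge\frac{2}{nb}\cdot\frac a3\cdot\frac{b^2}{8}=\frac1{12}.
\]

Finally, diagonalizing $A$ gives $T_n=\sum_i\mu_i(\xi_i^2-1)$ with $\xi_i$ i.i.d.\ $N(0,1)$. Thus $ET_n^2=2\sum_i\mu_i^2$ and
\[
ET_n^4=3(ET_n^2)^2+48\sum_i\mu_i^4\le15(ET_n^2)^2 .
\]
The Paley--Zygmund inequality states that $P(U>EU/2)\ge(EU)^2/(4EU^2)$ for $U\ge0$ with $0<EU^2<\infty$. With $U=T_n^2$ it gives $P(|T_n|>1/\sqrt{24})\ge1/60$. Since $1/\sqrt{24}>1/5$, the result follows from \eqref{eq:T}. \qed

\section{Reduction to independent normal data}\label{app:transfer}

This appendix justifies the claim made in Section~\ref{sec:disc} and is not needed for the theorems. The comparison it makes is that of Lemma 2 in \citet{lf18}. Suppose Assumption~\ref{ass:sip} holds with $\psi(n)=n^{1/2-\lambda}$, that \eqref{eq:cond2} holds, and that $\Sigma\ne0$.

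In the notation of Appendix~\ref{app:rate}, let $\tilde s_k$ be $s_k$ computed with $\beta$ in place of $S$. Then $\tilde\sigma_w^2=\sum_{k=1}^b\Delta_2w_n(k)\tilde s_k^2$ is the estimator \eqref{eq:weighted} for the i.i.d.\ $N(0,1)$ increments of $\beta$. The triangle inequality gives $s_k=\sigma\tilde s_k+O(\psi(n))$ and, with \eqref{eq:z} and the bound on $\beta(n)$, also $\tilde s_k=O(\sqrt{b\log n})$. Squaring and summing, we obtain with probability 1
\[
u^T\hat\Sigma_wu-\sigma^2\tilde\sigma_w^2=O\big(W_n\psi(n)\sqrt{b\log n}+W_n\psi(n)^2\big),
\]
which tends to $0$ by \eqref{eq:cond2} and \eqref{eq:cond3}. Hence $\hat\Sigma_w\to\Sigma$ with probability 1 if and only if $\tilde\sigma_w^2\to1$ with probability 1.

\end{document}
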